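# MINIMAX ESTIMATION OF FUNCTIONS OF SPARSE COVARIANCE MATRICES UNDER $\ell_1$-NORM

Claude

*Autonomous unpublished manuscript*

*Abstract:* A sparse covariance matrix $\Sigma$ can be estimated under the matrix $\ell_1$ norm at a rate that is logarithmic in the dimension $p$. So can its inverse, when the $\ell_1$ norm of the inverse is bounded. We ask which other matrix functions $f(\Sigma)$ have this property. For Gaussian data with a fixed number of nonzero covariances per variable and eigenvalues in a fixed interval, we give a necessary and sufficient condition on $f$, and it forces $f$ to be analytic inside a specific ellipse. We find the minimax rates for all powers and the logarithm, including the logarithmic factors. These rates turn from logarithmic to polynomial in $p$ at an explicit condition number.

A bound on the $\ell_1$ norm of the inverse does not rescue the square root or the logarithm. The functions that can be estimated at a logarithmic rate over all such classes are exactly those holomorphic on $\mathbb C\setminus\{0\}$. The lower bounds use covariance matrices on trees. The upper bound rests on an orthogonality property of Chebyshev polynomials of a sparse matrix.

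*Key words and phrases:* Chebyshev polynomial, covariance matrix, $\ell_1$ norm, matrix function, minimax lower bound, precision matrix, thresholding.

## 1. Introduction

A covariance matrix often enters a statistical procedure through a matrix function $f(\Sigma)$, obtained by applying $f$ to the eigenvalues. Discriminant analysis uses $\Sigma^{-1}$, whitening uses $\Sigma^{-1/2}$, and simulation uses $\Sigma^{1/2}$. When such a matrix is applied to a bounded vector and every coordinate of the result must be accurate, the relevant loss is the matrix $\ell_1$ norm, $\|A\|_1=\max_j\sum_i|A_{ij}|$.

Estimation of a sparse $\Sigma$ itself is well understood. Bickel and Levina (2008) analyzed thresholding, and Cai and Zhou (2012a,b) proved it rate optimal under the $\ell_1$ and spectral norms; see also Rigollet and Tsybakov (2012). Fan, Rigollet and Wang (2015) treated scalar functionals. Cai, Liu and Zhou (2016) treated precision matrices that are themselves sparse. Under the spectral norm $\|\cdot\|_2$, an error bound for $\Sigma$ carries over to $f(\Sigma)$ for every smooth $f$. Under the $\ell_1$ norm, the closest result that we know of is Theorem 6 of Cai and Zhou (2012a): if $\|\Sigma^{-1}\|_1\le M_1$, then $\Sigma^{-1}$ can be estimated at the same rate as $\Sigma$. This leads to our question. Which functions of a sparse covariance matrix are as easy to estimate under the $\ell_1$ norm as the matrix itself, and what do the others cost?

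Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N_p(0,\Sigma)$ vectors. Fix an integer $s\ge3$ and numbers $0<\lambda<\rho$, and set
$$\mathcal S=\mathcal S(s,\lambda,\rho)=\Big\{\Sigma:\ \max_j\#\{i\ne j:\sigma_{ij}\ne0\}\le s,\ \ \lambda I\preceq\Sigma\preceq\rho I\Big\}.$$
This is the Gaussian part of the class $\mathcal P(\mathcal G_0(\rho,s+1))$ of Cai and Zhou (2012a), with a lower bound on the eigenvalues. For a continuous real function $f$ on $[\lambda,\rho]$, we study
$$R_f(\mathcal S)=\inf_{\hat f}\sup_{\Sigma\in\mathcal S}\mathbb E\|\hat f-f(\Sigma)\|_1^2 .$$
Write
$$b=s-1,\qquad \kappa=\rho/\lambda,\qquad L=\lfloor\log_bp\rfloor,\qquad \tau=\sqrt{(\log p)/n}.$$
Let $\phi(x)=(2x-\rho-\lambda)/(\rho-\lambda)$, and let $T_k(\cos t)=\cos kt$ be the Chebyshev polynomials. The coefficients of the expansion $f\sim a_0/2+\sum_{k\ge1}a_kT_k\circ\phi$ are
$$a_k=\frac2\pi\int_0^\pi f(\phi^{-1}(\cos t))\cos kt\,dt .$$
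We call $f$ analytic if it extends holomorphically to a complex neighborhood of $[\lambda,\rho]$. By Bernstein's theorem, this holds if and only if $\limsup|a_k|^{1/k}<1$. For this and other classical facts on approximation, see DeVore and Lorentz (1993).

**Theorem 1.** *Let $f$ be continuous and not constant. Consider all pairs $(n,p)$ with $p$ sufficiently large and*
$$n\ge(\log p)^{10}.\tag{1.1}$$

(i) *$R_f(\mathcal S)\asymp(\log p)/n$ if and only if $\sum_{k\ge1}b^{k/2}|a_k|<\infty$.*

(ii) *If $|a_k|\asymp r^kk^{-\alpha-1}$ as $k\to\infty$, for some $0<r<1$ and $\alpha\in\mathbb R$, then*
$$R_f(\mathcal S)\asymp\frac{\log p}{n}\Big(\sum_{k=1}^{L}b^{k/2}|a_k|\Big)^2 .$$

(iii) *If $f$ is not analytic, then for every $\delta>0$ we have $R_f(\mathcal S)\ge p^{1-\delta}/n$ for infinitely many $p$.*

For the inverse, part (ii) gives a phase transition at the condition number $\kappa_s=\{(\sqrt b+1)/(\sqrt b-1)\}^2$:
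$$\inf_{\hat\Omega}\sup_{\mathcal S}\mathbb E\|\hat\Omega-\Sigma^{-1}\|_1^2\asymp
\begin{cases}(\log p)/n,&\kappa<\kappa_s,\\ (\log p)^3/n,&\kappa=\kappa_s,\\ p^{\beta}(\log p)/n,&\kappa>\kappa_s,\end{cases}
\qquad \beta=1-\frac{2}{\log b}\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.\tag{1.2}$$
The threshold is small. With ten nonzero covariances per variable it equals $4$, and at $\kappa=9$ the risk already grows like $p^{0.369}$. In Theorem 4 we impose the condition $\|\Sigma^{-1}\|_1\le M_1$. A logarithmic rate then holds for all values of the class parameters only when $f(\Sigma)$ is a Laurent series in $\Sigma$.

Several deterministic results lie behind this work. Decay bounds for the entries of $f(\Sigma)$ by polynomial approximation go back to Demko, Moss and Smith (1984); see Benzi and Razouk (2007) for general sparsity patterns. Tessera (2011) used a tree to give a sparse infinite matrix that is invertible on $\ell_2$ but not on $\ell_1$. The ellipse implicit in part (i) is familiar from radial harmonic analysis on trees (Figà-Talamanca and Picardello (1983)). Montanaro and Shao (2023) realized the error of best polynomial approximation as an entry of a function of a tridiagonal matrix, and we use a version of that device. Part (iii) resembles the converse of the Wiener–Lévy theorem due to Helson et al. (1959).

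These results do not determine the statistical rate. For the lower bound, we must conceal a perturbation that $f$ amplifies, without moving any eigenvalue outside $[\lambda,\rho]$. For the upper bound, the usual perturbation inequalities lose at least a logarithmic factor. We recover it by showing that covariances too small to be detected can do only limited harm, because each one uses up part of the sparsity budget.

Section 2 proves the lower bound and Section 3 the upper bound. Section 4 treats classes with a bounded inverse, and Section 5 discusses the scope of the results. The technical lemmas are proved in Section 6.

## 2. Minimax Lower Bounds

Constants $C,c,\dots$, and those implicit in $\lesssim$ and $\asymp$, may depend on $f$ and the fixed class parameters, but never on $n$ or $p$. Let $E_d(f)$ be the uniform distance on $[\lambda,\rho]$ from $f$ to the polynomials of degree at most $d$, and put
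$$\Lambda_p=\sum_{k=1}^Lb^{k/2}|a_k|.$$

**Theorem 2.** *If $f$ is continuous, $p\ge b^3$ and $n\ge\log p$, then*
$$R_f(\mathcal S)\ge c\,\frac{\log p}{n}\big(\Lambda_p+\sqrt p\,E_L(f)\big)^2 .$$

### 2.1. Construction of the least favorable matrices

We give two versions of the construction, the second for use in Section 4. In the *polynomial case*, let $\mathcal V_d$ be the span of $1,x,\dots,x^d$, and set $h=1$. In the *Laurent case*, let $\mathcal V_d$ be the span of the first $d+1$ of the functions $1,x,x^{-1},x^2,x^{-2},\dots$, and set $h=2$. In both cases $x\mathcal V_d\subset\mathcal V_{d+h}$, and a nonzero element of $\mathcal V_d$ has at most $d$ positive zeros. In the Laurent case, also $x^{-1}\mathcal V_d\subset\mathcal V_{d+2}$.

Let $b\ge2$ and $m\ge1$ be integers with $4b^m\le p$, and let $n\ge\log p$. Take a probability measure $\nu$ supported on exactly $m+1$ points of $[\lambda,\rho]$. Let $x_0$ be one of them, and set
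$$\mu=(1-\varepsilon^2)\delta_{x_0}+\varepsilon^2\nu,\qquad\varepsilon=\tau/(2\kappa).$$
Gram–Schmidt orthogonalization gives an orthonormal basis $P_0=1,P_1,\dots,P_m$ of $L^2(\mu)$ with $P_d\in\mathcal V_d$. Let $J=(J_{dd'})_{0\le d,d'\le m}$ be the matrix of multiplication by $x$ in this basis. Its eigenvalues are the atoms of $\mu$, and $f(J)_{dd'}=\int fP_dP_{d'}\,d\mu$. The entries of $J$ vanish for $|d-d'|>h$. In the Laurent case the same is true of $J^{-1}$, as in the five-diagonal construction of Cantero, Moral and Velázquez (2003) on the circle.

Consider the rooted $b$-ary tree of depth $m$, with root $o$, and write $|u|$ for the depth of a vertex. Define a symmetric matrix $K$ on the tree by
$$K_{uv}=K_{vu}=b^{-(|u|-|v|)/2}J_{|u|,|v|}\quad\text{if $v=u$ or $v$ is an ancestor of $u$},$$
with all other entries zero. A column of $K$ has at most $b+1$ nonzero off-diagonal entries in the polynomial case, and at most $b^2+b+2$ in the Laurent case.

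**Lemma 1.** *The eigenvalues of $K$ lie in $[\lambda,\rho]$, and $f(K)_{uo}=b^{-|u|/2}f(J)_{|u|,0}$. In the Laurent case, $\|K^{-1}\|_1\le45b/\lambda$.*

Let $K'$ be $K$ with the root deleted. It has at most $2b^m\le p/2$ rows. Define the $p\times p$ matrix
$$\Sigma_0=J_{00}I_{m_*}\oplus K',\qquad m_*\ge p/2 .$$
For $1\le j\le m_*$, obtain $\Sigma_j$ from $\Sigma_0$ by letting coordinate $j$ be the root. Up to a permutation, $\Sigma_j=J_{00}I_{m_*-1}\oplus K$.

In the polynomial case all these matrices belong to $\mathcal S(b+1,\lambda,\rho)$. In the Laurent case they belong to $\mathcal S(b^2+b+2,\lambda,\rho)$, and
$$\max_{0\le j\le m_*}\|\Sigma_j^{-1}\|_1\le 45b/\lambda+\rho(45b/\lambda)^2.\tag{2.1}$$
For $j=0$ this holds because $(K')^{-1}$ is the Schur complement in $K^{-1}$ of the entry $(K^{-1})_{oo}\ge1/\rho$.

**Lemma 2.** *Let $\operatorname{dist}_\nu$ denote distance in $L^2(\nu)$. Every estimator $\hat f$ satisfies*
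$$\max_{0\le j\le m_*}\mathbb E_{\Sigma_j}\|\hat f-f(\Sigma_j)\|_1\ge\frac{\tau}{32\kappa}\sum_{d=1}^mb^{d/2}\operatorname{dist}_\nu(f,\mathcal V_{d-1}).\tag{2.2}$$
*Moreover, $\nu$ can be chosen so that $\operatorname{dist}_\nu(f,\mathcal V_{m-1})$ equals the uniform distance on $[\lambda,\rho]$ from $f$ to $\mathcal V_{m-1}$.*

### 2.2. Proof of Theorem 2

Use the polynomial case with $m=L-2$, and write $R=R_f(\mathcal S)$. Lemma 2 and Jensen's inequality give
$$b^{m/2}E_{m-1}(f)\lesssim\sqrt R/\tau.\tag{2.3}$$
Next let $\nu$ be uniform on the zeros of $T_{m+1}\circ\phi$. This is the Gauss–Chebyshev rule, which agrees with the arcsine law on polynomials of degree at most $2m+1$. For $1\le d\le m$, the function $T_d\circ\phi$ is therefore orthogonal to $\mathcal V_{d-1}$ in $L^2(\nu)$. Comparing $f$ with its best approximation of degree $m-1$ under both measures, we obtain
$$\operatorname{dist}_\nu(f,\mathcal V_{d-1})\ge\Big|\int f\cdot(T_d\circ\phi)\,d\nu\Big|\ge|a_d|/2-2E_{m-1}(f).$$
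Hence (2.2) and (2.3) imply $\sum_{d=1}^mb^{d/2}|a_d|\lesssim\sqrt R/\tau$. The remaining terms are covered by (2.3), since $|a_{L-1}|$, $|a_L|$ and $E_L(f)$ are at most $2E_{m-1}(f)$, and $p<b^{m+3}$. $\square$

## 3. Optimal Estimation of Analytic Functions

Let $\Sigma^*=(\sigma^*_{ij})=n^{-1}\sum_l\mathbf X_l\mathbf X_l^T$ and $e^*=\max_{i,j}|\sigma^*_{ij}-\sigma_{ij}|$. When $\log p\le n$, Bernstein's inequality provides a constant $\gamma=\gamma(\rho)$ such that
$$\mathbb P(e^*>\gamma\tau)\le2p^{-6},\qquad\mathbb E(e^*)^4\lesssim\tau^4.\tag{3.1}$$
Let $\hat\Sigma$ be $\Sigma^*$ with every off-diagonal entry of magnitude at most $\gamma\tau$ replaced by zero.

For analytic $f$, choose $\eta>0$ so that the Chebyshev series converges in a complex neighborhood of $[\lambda-\eta,\rho+\eta]$, and extend $f$ by this series. Set $\hat f=f(\hat\Sigma)$ if the eigenvalues of $\hat\Sigma$ lie in $[\lambda-\eta,\rho+\eta]$, and $\hat f=0$ otherwise. This estimator does not depend on $s$.

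**Theorem 3.** *Let $f$ be analytic and not constant, and let $p\ge b^3$. Under* (1.1),
$$\sup_{\mathcal S}\mathbb E\|\hat f-f(\Sigma)\|_1^2\le C\,\frac{\log p}{n}(\Lambda_p+\Gamma_p)^2,\qquad\Gamma_p=\sqrt p\sum_{k>L}(k-L)^2|a_k|.$$

### 3.1. Analysis of the plug-in estimator

In the next three lemmas, $H$ is a graph on $\{1,\dots,p\}$ with degrees at most $s=b+1$. The set $\mathcal E$ consists of the ordered pairs of vertices that are equal or adjacent. The matrix $A$ is symmetric, supported on $\mathcal E$, and satisfies $\|A\|_2\le1$. The constants do not depend on $H$ or $A$.

The ball $\mathcal B(j,t)$ of radius $t$ in $H$ has at most $\min(3b^t,p)$ vertices. It contains the support of column $j$ of $T_t(A)$. Since $\|T_t(A)\|_2\le1$,
$$\|T_t(A)\|_1\le\min(3b^t,p)^{1/2}.\tag{3.2}$$
Put $\omega_0=1$ and $\omega_l=2$ for $l\ge1$. For $d\ge0$, define
$$M_d(E)=\sum_{l+m=d}\omega_l\omega_mT_l(A)\,E\,T_m(A),\qquad w_d=b^{\min(d,L)/2}\{1+(d-L)_+\}.$$

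**Lemma 3.** *Let $B$ and $\hat B$ be symmetric and within $\delta$ of $A$ in spectral norm. If $k\ge1$ and $k^2\delta\le1$, then*
$$\Big\|T_k(\hat B)-T_k(B)-\sum_{d=k-1,k-3,\dots}M_d(\hat B-B)\Big\|_2\le Ck^4\delta^2 .$$

**Lemma 4.** *Let $Z$ equal $\Sigma^*-\Sigma$ on $\mathcal E$ and zero elsewhere. If $\Sigma\preceq\rho I$ and $\log p\le n$, then $\mathbb E\|M_d(Z)\|_1^2\le C\tau^2w_d^2$.*

**Lemma 5.** *Let $F$ be the set of vertices of degree at most $b$ in $H$. Suppose that $\Delta$ vanishes outside $F\times F$, has entries bounded by one, and has at most $s$ nonzero entries in each row and column. Then $\|M_d(\Delta)\|_1\le Cw_d$.*

Lemma 5 is the main step. Bounding the $d+1$ terms of $M_d(\Delta)$ separately would cost a factor of order $\log p$ at $d=L$.

**Proof of Theorem 3.** We always have
$$\|\hat f-f(\Sigma)\|_2\le C\|\hat\Sigma-\Sigma\|_2.\tag{3.3}$$
If the eigenvalues of $\hat\Sigma$ lie in $[\lambda-\eta,\rho+\eta]$, this follows from Cauchy's formula and the resolvent identity. Otherwise it holds because $\|\hat\Sigma-\Sigma\|_2>\eta$. Consequently $\|\hat f-f(\Sigma)\|_1\le Cp^{3/2}(\gamma\tau+e^*)$. By (3.1) and the Cauchy–Schwarz inequality, the event $\{e^*>\gamma\tau\}$ contributes $O(\tau^2)$ to the risk. Such a term is acceptable, since $\Lambda_p+\Gamma_p\ge\sum_{k\ge1}|a_k|>0$. The same bound settles the case of bounded $n$, where $p$ is bounded too. From now on $n$ is large, so that $\tau\le n^{-9/20}$ is small.

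Let $G$ be the graph of the nonzero off-diagonal entries of $\Sigma$. Let $H$ be the subgraph of edges with $|\sigma_{ij}|>2\gamma\tau$. Put $B=\phi(\Sigma)$ and $\hat B=\phi(\hat\Sigma)$. Let $B_0$ be the restriction of $B$ to $\mathcal E$, and take $A=B_0/\max(1,\|B_0\|_2)$. Both $H$ and $A$ are nonrandom.

On the event $\{e^*\le\gamma\tau\}$, thresholding retains all of $\mathcal E$ and removes every off-diagonal entry outside $G$. Thus
$$\hat B-B=\frac{2}{\rho-\lambda}(Z+\Delta),$$
where $\Delta$ is supported on the edges of $G$ not in $H$ and has entries bounded by $2\gamma\tau$. Both endpoints of such an edge have degree at most $b$ in $H$. Lemma 5 therefore gives $\|M_d(\Delta)\|_1\lesssim\tau w_d$. Also, $B$ and $\hat B$ are within $\delta=C\tau$ of $A$ in spectral norm.

Choose $r<1$ with $|a_k|\lesssim r^k$, and set $N=\lfloor\tau^{-1/4}\rfloor\ge n^{9/80}-1$. For large $n$ we have $\|T_k(\hat B)\|_2\le e^{k\sqrt{2\delta}}\le r^{-k/2}$, and
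$$\hat f-f(\Sigma)=\sum_{k\ge1}a_k\{T_k(\hat B)-T_k(B)\}.$$
The terms with $k>N$ have total $\ell_1$ norm at most $C\sqrt p\,r^{N/2}$. This is $O(\tau)$ because $\log p\le n^{8/80}$.

For $k\le N$, the remainder in Lemma 3 has spectral norm $O(\tau)$. Its columns are supported on balls of radius $k$ in $G$, so its $\ell_1$ norm is $O(\tau w_{k-1})$. On $\{e^*\le\gamma\tau\}$ we thus have
$$\|\hat f-f(\Sigma)\|_1\lesssim\tau+\sum_{k\ge1}|a_k|\sum_{d<k}\big(\|M_d(Z)\|_1+\tau w_d\big).$$
The sum $\sum_{d<k}w_d$ is $O(b^{k/2})$ for $k\le L$, and $O(\sqrt p\,(k-L)^2)$ for $k>L$. Minkowski's inequality and Lemma 4 finish the proof. $\square$

**Proof of Theorem 1.** Since $f$ is not constant, $\Lambda_p\ge c>0$ for large $p$. Also $\Gamma_p\lesssim\sum_{k>L}b^{k/2}|a_k|$. Part (i) now follows from Theorems 2 and 3.

In part (ii) we have $\Gamma_p\lesssim b^{L/2}r^LL^{-\alpha-1}\lesssim\Lambda_p$, so the two bounds match.

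In part (iii), $|a_k|\ge b^{-k\delta/4}$ for infinitely many $k$. For $p=b^k$ this gives $\Lambda_p^2\ge p^{1-\delta/2}$, and Theorem 2 applies. $\square$

### 3.2. Powers and the logarithm

Let $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then $\phi^{-1}(\cos t)=v|1+re^{it}|^2$ with $v=\rho/(1+r)^2$. For $f(x)=\log x$, it follows that $|a_k|=2r^k/k$. For $f(x)=x^\alpha$ with $\alpha\notin\{0,1,2,\dots\}$, the binomial series gives
$$a_k=2v^\alpha r^k\sum_{j\ge0}\binom{\alpha}{k+j}\binom\alpha jr^{2j}\sim2v^\alpha(1-r^2)^\alpha\binom\alpha kr^k .$$
The last step is dominated convergence: the ratio $\binom\alpha{k+j}/\binom\alpha k$ tends to $(-1)^j$ and is bounded by a polynomial in $j$. In both cases $|a_k|\asymp r^kk^{-\alpha-1}$, if we assign $\alpha=0$ to the logarithm. Since $r\sqrt b=1$ exactly when $\kappa=\kappa_s$, Theorem 1(ii) gives the following orders for $nR_f(\mathcal S)$.

| $f(x)$ | $\kappa<\kappa_s$ | $\kappa=\kappa_s$ | $\kappa>\kappa_s$ |
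|---|---|---|---|
| $x^\alpha$, $\alpha>0$ not an integer | $\log p$ | $\log p$ | $p^\beta(\log p)^{-2\alpha-1}$ |
| $\log x$ | $\log p$ | $(\log p)(\log\log p)^2$ | $p^\beta(\log p)^{-1}$ |
| $x^\alpha$, $\alpha<0$ | $\log p$ | $(\log p)^{1-2\alpha}$ | $p^\beta(\log p)^{-2\alpha-1}$ |

The case $\alpha=-1$ is (1.2).

**Remark 1.** For the inverse, $M_p=\sup_{\mathcal S}\|\Sigma^{-1}\|_1$ is of order $\Lambda_p$. The upper bound follows from (3.2), and the lower bound from Theorem 2 applied to the zero estimator with $n=\lceil\log p\rceil$. So the condition $\|\Sigma^{-1}\|_1=O(1)$ is automatic exactly when $\kappa<\kappa_s$, and the rate (1.2) is always $M_p^2\tau^2$. Taking norms in the identity $\hat\Sigma^{-1}-\Sigma^{-1}=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}$, as in Cai and Zhou (2012a), leads to $M_p^4\tau^2$.

## 4. Estimation When the Inverse Has Bounded $\ell_1$ Norm

We now take the classes of Cai and Zhou (2012a) without change. Fix $0\le q<1$. The class $\mathcal P=\mathcal P(\mathcal G_q(\rho,c_*,M_1))$ consists of the distributions satisfying $\mathbb P\{|v^T(\mathbf X_1-\mathbb E\mathbf X_1)|>t\}\le e^{-t^2/(2\rho)}$ for all unit vectors $v$ and all $t>0$, together with
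$$|\sigma_{[k]j}|^q\le c_*/k\ \text{ for all }j,k,\qquad\max_i\sigma_{ii}\le\rho,\qquad\|\Sigma^{-1}\|_1\le M_1.$$
Here $\sigma_{[k]j}$ is the entry of $k$th largest magnitude in column $j$, and $0^0=0$. Let $R_f(\mathcal P)$ be the corresponding minimax risk.

**Theorem 4.** *Let $f$ be a continuous real function on $(0,\infty)$.*

(i) *If $f$ extends holomorphically to $\mathbb C\setminus\{0\}$, then $R_f(\mathcal P)\le C(\log p/n)^{1-q}$ for all fixed $\rho,c_*,M_1$, provided $\log p=o(n)$.*

(ii) *Otherwise, for every $\delta>0$ there are fixed $\rho,c_*,M_1$ such that $R_f(\mathcal P)\ge p^{1-\delta}/n$ for infinitely many $p$ and all $n\ge\log p$.*

(iii) *For $\log x$ and for $x^\alpha$ with $\alpha\notin\mathbb Z$, the bound in* (ii) *holds for all large $p$. With $c_*$ and $M_1$ large enough, it holds even for Gaussian data with eigenvalues in any prescribed interval $[\lambda,\rho]$.*

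Thus, when $p\ge n^{1+\epsilon}$ for some $\epsilon>0$ and $\log p=o(n)$, there are fixed classes over which $\Sigma$ and $\Sigma^{-1}$ can be estimated consistently, while the risks for $\Sigma^{1/2}$, $\Sigma^{-1/2}$ and $\log\Sigma$ tend to infinity.

**Proof of Theorem 4.**

(I). *Upper bound.* Theorem 4 of Cai and Zhou (2012a) provides a thresholding estimator $\tilde\Sigma$ with $\sup_{\mathcal P}\mathbb E\|\tilde\Sigma-\Sigma\|_1^2\le C(\log p/n)^{1-q}$. Choose $t\ge2$ such that $\|\Sigma\|_1$ and $\|\Sigma^{-1}\|_1$ are at most $t/2$ throughout $\mathcal P$. Estimate $f(\Sigma)$ by $f(\tilde\Sigma)$ if $\tilde\Sigma$ is invertible with $\|\tilde\Sigma\|_1,\|\tilde\Sigma^{-1}\|_1\le t$, and by zero otherwise.

In the first case $\|\tilde\Sigma^k-\Sigma^k\|_1\le|k|t^{|k|+1}\|\tilde\Sigma-\Sigma\|_1$ for all $k\in\mathbb Z$. Summing the Laurent series of $f$ bounds the error by $C\|\tilde\Sigma-\Sigma\|_1$. In the second case $\|\tilde\Sigma-\Sigma\|_1>1/t$ by the Neumann series, while $\|f(\Sigma)\|_1\le C$, so the same bound holds. This proves (i).

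(II). *Lower bounds.* Use the Laurent case of Section 2.1, and let $E_d^*$ be the uniform distance on $[\lambda,\rho]$ from $f$ to $\mathcal V_d$. Suppose that, for some $\vartheta>0$,
$$E^*_{m-1}\ge\vartheta^m\tag{4.1}$$
for infinitely many $m$. Choose an integer $b\ge2$ with $b^{-\delta/4}\le\vartheta$. All the laws $N(0,\Sigma_j)$ lie in $\mathcal P$ if $c_*\ge(b^2+b+3)\rho^q$ and $M_1$ is at least the bound in (2.1). For large $m$ satisfying (4.1) and $4b^m\le p<4b^{m+1}$, Lemma 2 gives
$$R_f(\mathcal P)\ge c\tau^2b^{m(1-\delta/2)}\ge p^{1-\delta}/n .$$

If no such $\vartheta$ exists, then $(E_d^*)^{1/d}\to0$. Let $Q_d\in\mathcal V_d$ be the best approximations. The function $Q_{d+1}-Q_d$ is $x^{-\lfloor(d+1)/2\rfloor}$ times a polynomial of degree at most $d+1$, and it is bounded by $2E_d^*$ on $[\lambda,\rho]$. By Bernstein's bound on the growth of polynomials, it is at most $C^{d+1}E^*_d$ on any given compact subset of $\mathbb C\setminus\{0\}$. Hence $Q_d$ converges on $\mathbb C\setminus\{0\}$ to a holomorphic extension of $f|_{[\lambda,\rho]}$. If this happens for every interval, the extensions coincide and $f$ is as in (i). This proves (ii).

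For (iii), we verify (4.1) for all $m$ on an arbitrary interval. Put $k=\lfloor d/2\rfloor$ and $g=x^kf$. The best polynomial approximation to $g$ of degree $d$ interpolates it at $d+1$ points. The interpolation error formula and Chebyshev's lower bound for monic polynomials give
$$E_d^*\ge\rho^{-k}E_d(g)\ge2\rho^{-k}\Big(\frac{\rho-\lambda}4\Big)^{d+1}\min_{[\lambda,\rho]}\frac{|g^{(d+1)}|}{(d+1)!}.$$
For the logarithm, $|g^{(d+1)}(x)|=k!(d-k)!\,x^{k-d-1}$, and $k!(d-k)!/(d+1)!\ge4^{-d}$.

For a power, $|g^{(d+1)}(x)|=x^{k+\alpha-d-1}\prod_{i=0}^d|k+\alpha-i|$. Let $a=\operatorname{dist}(\alpha,\mathbb Z)$, and suppose that $u$ of the numbers $k+\alpha-i$ are positive. The product is then at least $a^{d+1}u!(d+1-u)!\ge(a/2)^{d+1}(d+1)!$. In both cases (4.1) follows. $\square$

## 5. Discussions

The restrictions found here are specific to the loss. By (3.3), every analytic function of $\Sigma\in\mathcal S$ can be estimated at the rate $(\log p)/n$ under the squared spectral norm, for any fixed condition number.

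They also depend on the exponential growth of balls in a sparse graph. Consider instead the bandable matrices of Cai and Zhou (2012a), for which $\sum_{i:|i-j|>k}|\sigma_{ij}|\le Mk^{-\alpha}$. For $\delta>0$, the infinite matrices whose rows and columns are uniformly summable against the weight $(1+|i-j|)^\delta$ form an algebra closed under inversion on $\ell_2$ (Gröchenig and Leinert (2006)). Apply this with $\delta=\alpha/2$ to the direct sum of any sequence of bandable matrices with eigenvalues in $[\lambda,\rho]$. It shows that their inverses are bounded in $\ell_1$ norm, so no transition like (1.2) occurs.

Our matching bounds are for fixed $s$, but the lower bounds pass to larger classes. If the sparsity radius grows, however slowly, the class eventually contains $\mathcal S(s,\lambda,\rho)$ for each fixed $s$, and $\beta\to1$ as $s\to\infty$. With only eigenvalue bounds, the risk for $\Sigma^{-1}$ is then at least $p^{1-o(1)}/n$ for every $\kappa>1$.

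We have not determined the exact rate for growing $s$, for non-analytic $f$, or for irregular coefficient sequences with $\Gamma_p\gg\Lambda_p$. Theorem 3 is proved for Gaussian data only, and we have not tried to optimize the exponent in (1.1).

## 6. Proofs of Technical Lemmas

**Proof of Lemma 1.** We use the standard decomposition of a radial operator on a tree; see, for example, Allard and Froese (2000). Let $S$ be the isometry from functions on one level to functions on the next, given by $(Sg)(u)=b^{-1/2}g(\text{parent of }u)$. For $d\ge d'$, the $(d,d')$ block of $K$ is $J_{dd'}S^{d-d'}$.

Let $W_0$ be the space of functions on the root. For $e\ge1$, let $W_e$ be the kernel of $S^T$ on level $e$. Level $d$ is the orthogonal sum of the spaces $S^{d-e}W_e$, $e\le d$. For $w\in W_e$,
$$KS^{d'-e}w=\sum_{d\ge e}J_{dd'}S^{d-e}w .$$
So $K$ is orthogonally equivalent to a direct sum of copies of the principal submatrices $J^{(e)}=(J_{dd'})_{d,d'\ge e}$. Their eigenvalues lie in $[\lambda,\rho]$, and the summand $e=0$ gives the formula for $f(K)_{uo}$.

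Let $\Pi_{e}$ be the orthogonal projection of level $d'$ onto $S^{d'-e}W_e$. These projections sum to the identity. Each is an averaging operator or a difference of two, so $\|\Pi_e\|_1\le2$. For $d\ge d'$, the $(d,d')$ block of $K^{-1}$ is
$$S^{d-d'}\sum_{e\le d'}\big((J^{(e)})^{-1}\big)_{dd'}\Pi_e .$$
In the Laurent case $J^{-1}$ is five-diagonal. By the Schur complement formula, $(J^{(e)})^{-1}$ agrees with $J^{-1}$ except when both indices are in $\{e,e+1\}$. The block therefore vanishes if $d-d'>2$. Otherwise it equals
$$S^{d-d'}\{(J^{-1})_{dd'}I+t_1\Pi_{d'}+t_2\Pi_{d'-1}\},\qquad|t_1|,|t_2|\le2/\lambda,$$
with $\Pi_{-1}=0$. Since $\|S\|_1=\sqrt b$ and $\|S^T\|_1\le1$, this block and its transpose have $\ell_1$ norm at most $9b/\lambda$. Each column meets at most five nonzero blocks. $\square$

**Proof of Lemma 2.** We use Le Cam's mixture argument, as in Cai and Zhou (2012a). Let $z$ be the root column of $K$ without its diagonal entry. Then
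$$\|z\|_2^2=\sum_{d\ge1}J_{d0}^2=\operatorname{Var}_\mu(x)\le\varepsilon^2\rho^2 .$$
It follows that $\Sigma_0^{-1/2}\Sigma_j\Sigma_0^{-1/2}=I+D_j$, where $D_j=e_ju^T+ue_j^T$. The vector $u$ does not depend on $j$, is orthogonal to $e_1,\dots,e_{m_*}$, and satisfies $\|u\|_2\le\varepsilon\kappa=\tau/2$.

Let $g_j$ be the density of the sample under $\Sigma_j$. Gaussian integration gives $\int g_jg_{j'}/g_0=\det(I-D_jD_{j'})^{-n/2}$. This equals $1$ for $j\ne j'$, and it equals $(1-\|u\|_2^2)^{-n}\le\sqrt p$ for $j=j'$. The chi-square divergence of $m_*^{-1}\sum_{j\ge1}g_j$ from $g_0$ is thus at most $2/\sqrt p\le1$, and their total variation affinity is at least $1/2$. By Le Cam's lemma, the left side of (2.2) is at least $\frac14\min_{j\ge1}\|f(\Sigma_j)-f(\Sigma_0)\|_1$.

Put $f_d=\int fP_d\,d\mu$. Column $j$ of $f(\Sigma_0)$ vanishes off the diagonal, so Lemma 1 gives
$$\|f(\Sigma_j)-f(\Sigma_0)\|_1\ge\sum_{d=1}^mb^{d/2}|f_d|\ge\frac14\sum_{d=1}^mb^{d/2}\sum_{d'\ge d}|f_{d'}| .$$
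The inner sum is at least $\operatorname{dist}_\mu(f,\mathcal V_{d-1})\ge\varepsilon\operatorname{dist}_\nu(f,\mathcal V_{d-1})$. This proves (2.2).

Finally, let $Q$ be the best uniform approximation to $f$ from $\mathcal V_{m-1}$. By the alternation theorem, $f-Q$ attains its maximal modulus with alternating signs at $m+1$ points. The divided difference at these points has nonzero coefficients of alternating signs. After multiplication by $x^{\lfloor(m-1)/2\rfloor}$ in the Laurent case, it annihilates $\mathcal V_{m-1}$. Take $\nu$ proportional to the moduli of the resulting coefficients. Then $f-Q$ is orthogonal to $\mathcal V_{m-1}$ in $L^2(\nu)$, and its $L^2(\nu)$ norm equals its uniform norm. $\square$

**Proof of Lemma 3.** The generating function $g(x)=\sum_k\omega_kT_k(x)z^k=(1-z^2)/(1-2xz+z^2)$ satisfies $g(x)-g(y)=2z(1-z^2)^{-1}g(x)(x-y)g(y)$. Compare coefficients, and substitute for $x$ and $y$ the commuting operations of left multiplication by $\hat B$ and right multiplication by $B$. This gives
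$$T_k(\hat B)-T_k(B)=\sum_{d=k-1,k-3,\dots}\ \sum_{l+m=d}\omega_l\omega_mT_l(\hat B)(\hat B-B)T_m(B).\tag{6.1}$$
The coefficients sum to $T_k'(1)=k^2$. For $l\le k$ we have $|T_l|\le e^{l\sqrt{2\delta}}\le C$ on $[-1-\delta,1+\delta]$. Applied to the pairs $(\hat B,A)$ and $(B,A)$, identity (6.1) shows that $T_l(\hat B)$ and $T_l(B)$ are within $Ck^2\delta$ of $T_l(A)$. Making these replacements in (6.1) changes its right side by at most $Ck^4\delta^2$. $\square$

**Proof of Lemma 4.** First let $\Xi$ have independent standard normal entries on $\mathcal E$ and zeros elsewhere. Fix a column $j$. For $(k,k')\in\mathcal E$, the product $T_{d-m}(A)_{ik}T_m(A)_{k'j}$ vanishes unless $\operatorname{dist}(k',j)\le m\le d-\operatorname{dist}(i,k)$. This leaves at most $h_i=(d+2-\operatorname{dist}(i,j))_+$ values of $m$. Hence
$$\operatorname{Var}\{M_d(\Xi)_{ij}\}\le16h_iq_i,\qquad q_i=\sum_{(k,k')\in\mathcal E}\sum_{m=0}^dT_{d-m}(A)_{ik}^2T_m(A)_{k'j}^2 .$$
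We have $\sum_iq_i\le(s+1)(d+1)$ and $\sum_ih_i=\sum_{t=0}^{d+1}|\mathcal B(j,t)|$. Since $d+1\le(L+1)\{1+(d-L)_+\}$, the Cauchy–Schwarz inequality yields
$$\mathbb E\|M_d(\Xi)e_j\|_1\lesssim w_d\sqrt{\log p}.$$
For any $E$ supported on $\mathcal E$ we have $\|ET_m(A)e_j\|_1\le\sqrt{s+1}\,\|E\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. By (3.2), the map $E\mapsto\|M_d(E)e_j\|_1$ is Lipschitz with constant $C\sum_{l\le d}\|T_l(A)\|_1\lesssim w_d$. Gaussian concentration and a union bound over $j$ give
$$\mathbb E\|M_d(\Xi)\|_1^2\lesssim w_d^2\log p.\tag{6.2}$$

Now let $\mathbf X'_l$ be an independent copy of the sample. The vectors $U_l=(\mathbf X_l+\mathbf X_l')/\sqrt2$ and $V_l=(\mathbf X_l-\mathbf X_l')/\sqrt2$ are independent $N(0,\Sigma)$, and $\mathbf X_l\mathbf X_l^T-\mathbf X'_l\mathbf X_l'^T=U_lV_l^T+V_lU_l^T$. By Jensen's inequality, we may replace $Z$ with the restriction $Z'$ of $n^{-1}\sum_l(U_lV_l^T+V_lU_l^T)$ to $\mathcal E$.

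Given $V=(V_l)$, the matrix $Z'$ is centered Gaussian. Put $\zeta=\max_kn^{-1}\sum_lV_{lk}^2$. For $W$ supported on $\mathcal E$,
$$\operatorname{Var}(\langle W,Z'\rangle\mid V)\le\frac\rho{n^2}\sum_l\|(W+W^T)V_l\|_2^2\le\frac{4\rho(s+1)\zeta}{n}\|W\|_F^2 .$$
So adding a conditionally independent centered Gaussian matrix to $Z'$ produces a copy of $\{4\rho(s+1)\zeta/n\}^{1/2}\Xi$. Since $\log p\le n$, we have $\mathbb E\zeta\le C$. Jensen's inequality and (6.2) complete the proof. $\square$

The proof of Lemma 5 needs two further lemmas. Order the pairs (vertex, nonnegative integer) by
$$(i,t)\preceq(i',t')\iff\operatorname{dist}(i,i')\le t'-t .$$

**Lemma 6.** *If a set $\mathcal C$ of pairs contains no chain with more than $N$ elements, then $\sum_{(i,t)\in\mathcal C}(T_t(A)u)_i^2\le N\|u\|_2^2$ for all $u\in\mathbb R^p$.*

**Proof.** We may take $\mathcal C$ finite. Repeated removal of the maximal elements splits it into at most $N$ antichains, so it suffices to treat one antichain. The matrix $U=\exp(\sqrt{-1}\arccos A)$ is unitary, and $\operatorname{Re}U^t=T_{|t|}(A)$. For incomparable pairs we have $\operatorname{dist}(i,i')>|t-t'|$, and therefore
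$$\operatorname{Re}\langle U^te_i,U^{t'}e_{i'}\rangle=T_{|t-t'|}(A)_{ii'}=0 .$$
The vectors $U^te_i$ are thus orthonormal in $\mathbb C^p$, viewed as a real inner product space. Since $\operatorname{Re}\langle U^te_i,u\rangle=(T_t(A)u)_i$, the claim is Bessel's inequality. $\square$

A *walk* of length $t$ is a sequence of $t+1$ vertices in which consecutive terms are equal or adjacent in $H$. Each term lying in $F$ is a *visit*. Let $D(j,t,N)$ be the set of endpoints of walks from $j$ of length $t$ with at least $N$ visits. Put $\theta=b/(b+1)$.

**Lemma 7.** *For all $j$, $t$ and $N\ge0$,*
$$|D(j,t,N)|\le Cb^t\theta^N,\qquad\sum_{t\ge0}b^{-t}|D(j,t,N)\cap F|\le C\theta^N .$$

**Proof.** Start a random particle at $j$. It first moves to each neighbor with probability $1/(b+1)$. Afterwards it moves to each neighbor other than its previous position with probability $1/b$. With the remaining probability it is killed. At every visit to $F$ it is killed with probability at least $1-\theta$. Hence, for every integer $N$, it makes $N$ or more visits with probability at most $\theta^{N-1}$.

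A given self-avoiding path from $j$ of length $d$ is an initial segment of the trajectory with probability at least $\theta b^{-d}$. Let $n_d$ count such paths with at least $N$ visits, and let $n'_d$ count those among them that end in $F$. Then
$$n_d\le b^d\theta^{N-2},\qquad\sum_db^{-d}n_d'\le\theta^{-1}\sum_{N'\ge N}\theta^{N'-1}\le C\theta^N .$$
Erasing the loops and pauses of a walk of length $t$ with at least $N$ visits leaves a self-avoiding path with the same endpoints. If this path has length $t-h$, it has at least $N-h$ visits. Summing over $h$ costs the factor $\sum_{h\ge0}(b\theta)^{-h}$, which is finite because $b\theta\ge4/3$. $\square$

**Proof of Lemma 5.** Fix $j$ and a vector $v$ with $\|v\|_\infty\le1$. For pairs $(k,t)$ with $k\in F$, define
$$x(k,t)=|T_t(A)_{kj}|,\qquad y(k,t)=|(T_t(A)v)_k|,\qquad\xi=b^tx^2,\qquad\xi'=b^{-t}y^2 .$$
All sums below run over such pairs. By (3.2), $\xi'\le3$. We claim that for $z\ge1$,
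$$\sum_{\xi\le z}x^2\lesssim1+\log z,\qquad\sum_{\xi'\ge1/z}y^2\lesssim p(1+\log z).\tag{6.3}$$
Choose a positive integer $N\lesssim1+\log z$ with $Cz\theta^N\le1/2$, where $C$ is the constant of Lemma 7.

In the first sum only pairs with $(j,0)\preceq(k,t)$ matter. A chain of $N$ such pairs ending at $(k,t)$ can be filled in to a walk from $j$ with at least $N$ visits. So the pairs with $k\notin D(j,t,N)$ contain no chain of $N$ elements, and they contribute at most $N$ by Lemma 6. The other pairs contribute at most $z\sum_tb^{-t}|D(j,t,N)\cap F|\le1/2$.

For the second sum, the set $\{\xi'\ge1/z\}$ is finite because $y^2\le p$. Let $\mathcal C_1$ consist of its maximal elements, $\mathcal C_2$ of the maximal elements of the rest, and so on. Put $Y_r=\sum_{\mathcal C_r}y^2$. Lemma 6 gives $Y_r\le p$.

Every $(k,t)\in\mathcal C_{r+N}$ is the bottom of a chain of $N+1$ pairs whose top is some $(k',t')\in\mathcal C_r$. Reading this chain downward, and continuing from $k$ for $t$ more steps, shows that $\mathcal B(k,t)\subset D(k',t',N)$. The value $y(k,t)$ depends only on the coordinates of $v$ in $\mathcal B(k,t)$. Apply Lemma 6 to the antichain $\mathcal C_{r+N}$, with $v$ restricted to the union of these balls. By Lemma 7,
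$$Y_{r+N}\le\sum_{(k',t')\in\mathcal C_r}|D(k',t',N)|\le C\theta^N\sum_{(k',t')\in\mathcal C_r}b^{t'}\le Cz\theta^NY_r\le Y_r/2 .$$
Hence $\sum_rY_r\le2Np$, and (6.3) is proved.

Since $b^{-t/2}x=x^2\xi^{-1/2}$ when $x>0$, splitting the range of $\xi$ dyadically gives the first of the bounds
$$\sum_{\xi>z}b^{-t/2}x\lesssim z^{-1/2}(1+\log z),\qquad\sum b^{-t/2}x\lesssim1.\tag{6.4}$$
The second follows from the first with $z=1$, because the pairs with $\xi\le1$ contribute at most $\sum_tb^{-t}|D(j,t,0)\cap F|\lesssim1$.

Now
$$|v^TM_d(\Delta)e_j|\le4\sum_{l+m=d}\ \sum_{\Delta_{kk'}\ne0}y(k,l)\,x(k',m).\tag{6.5}$$
Each pair $(k,l)$, and each pair $(k',m)$, occurs in at most $s$ terms. Each term equals $b^{d/2}\xi'(k,l)^{1/2}\,b^{-m/2}x(k',m)$. By (6.4) the total is $O(b^{d/2})$, which settles the case $d\le L$.

For $d>L$, take $z=b^{d-L}$, so that $b^{d/2}z^{-1/2}=b^{L/2}$. By (6.4), the terms with $\xi(k',m)>z$ or $\xi'(k,l)<1/z$ contribute $O(b^{L/2}(1+\log z))$. By (6.3) and the Cauchy–Schwarz inequality, the remaining terms contribute $O(\sqrt p\,(1+\log z))$. Both bounds are $O(w_d)$. Maximizing (6.5) over $v$ and $j$ proves the lemma. $\square$
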